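\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\Le}{L_{\vec\eps}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}\par\medskip\noindent}

\begin{document}

\title{How nondegenerate does regularization make a loss function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generic generalized L2 regularizer $\sum\eps_i\alpha_i^2$ turns any smooth loss function into a Morse function.
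We ask how far from singular the resulting Hessians are.
At global minimizers we find the worst-case law of the least eigenvalue, with its sharp asymptotic constant.
Random coefficients cost one factor of the dimension, and the derivatives of the loss enter only through a logarithm.
At other critical points we bound the geometric mean of the eigenvalues, and show that a single eigenvalue can be exponentially small.
For deep networks the bounds are uniform in the data set, which is impossible for standard weight decay.
\end{abstract}

\maketitle

\section{Introduction}

The loss function $L\colon\bR^d\to\bR$ of a neural network usually has degenerate minima.
Bottman--Cooper--Lerario \cite{BCL} showed that the degeneracy disappears if each weight is given its own decay coefficient: when $L$ is smooth and $\vec\eps$ is generic,
\begin{align*}
\Le(\alpha)\coloneqq L(\alpha)+\eps_1\alpha_1^2+\cdots+\eps_d\alpha_d^2
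\end{align*}
is Morse.
This says that the eigenvalues of the Hessian at a critical point are nonzero.
The local rate of gradient descent and the stability of a minimizer depend on how large they are.

\medskip
\noindent{\bf Question.}
Choose the $\eps_i$ at random from an interval of length $\delta$.
What lower bound on the eigenvalues holds for every loss function?
\medskip

One might expect a bound that decays exponentially in $d$, and like a power of the third derivatives of $L$, which can themselves be exponential in the depth of the network.
We show that at global minimizers neither happens.

\subsection{The quadratic case}

If $L$ is a quadratic form with Hessian $A$, then $\Le$ has Hessian $A+2\operatorname{diag}(\vec\eps)$.
This is a random Schr\"odinger operator, and Wegner's estimate \cite{wegner} bounds its expected number of eigenvalues in $[-t,t]$ by a constant times $dt/\delta$, whatever $A$ is.

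For general $L$ the Hessian is evaluated at a point that depends on $\vec\eps$, and this point can move so as to keep an eigenvalue small.
We will see that a global minimizer can do so only by shrinking its weights at an exponential rate as the coefficients increase.
Once a weight is very small, it no longer affects the Hessian.
The cost of nonlinearity is therefore a logarithm.

\subsection{Prior work}

The generalized L2 regularizer was introduced for linear networks by Mehta--Chen--Tang--Hauenstein \cite{MCTH}.
The result of \cite{BCL} rests on a theorem of Lerario \cite{lerario}, whose proof uses Sard's theorem and gives no bounds.
Its main difficulty is that changing $\eps_i$ has no effect on the gradient where $\alpha_i=0$.
A quantitative argument must also deal with weights that are merely close to zero, and we know of no earlier quantitative version.

More is known for other perturbations.
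Yomdin's quantitative Morse theorem \cite{yomdin}, proved in detail by Loi--Phien \cite{LP}, produces a small perturbation, not of weight decay type, whose critical points are nondegenerate to an extent controlled by a $C^k$ norm.
Drusvyatskiy--Ioffe--Lewis \cite{DIL} prove quadratic growth, without explicit constants, at local minimizers of generic linear perturbations of semialgebraic functions.
Suggala--Netrapalli \cite{SN} prove stability of global minimizers under random linear perturbations, with bounds proportional to the diameter of the domain and to a Lipschitz constant.
The coordinatewise monotonicity that they exploit also appears in our \S\ref{ss:count}.

In \S\ref{s:isolation} we adapt Ta-Shma's proof \cite{tashma} (see also \cite[\S2]{FH}) of the isolation lemma of Mulmuley--Vazirani--Vazirani \cite{MVV}.
The adaptation is a contact-set estimate of the same kind as Jensen's lemma \cite[Lemma A.3]{CIL}.
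In \S\ref{s:all} we use a smoothed form of Kac's counting formula \cite{kac}.
We prove what we need from each of these sources.

\section{Results}

Fix $\eps,\delta>0$, and let $\vec\eps$ be uniformly distributed on $E\coloneqq[\eps,\eps+\delta]^d$.
Let $\lambda(\vec\eps)$ be the least eigenvalue of the Hessian over all global minimizers of $\Le$.
We work in a class $\cL(R,M)$, defined in \S\ref{s:basics}, in which $R$ bounds the weights of the minimizers and $M$ bounds the third derivatives.
Every nonnegative smooth function lies in such a class.
Our main result is the following.

\medskip
\noindent{\bf Theorem \ref{thm:main}.}
{\it
Let $0<t\leq MR/3$ and $\Lambda\coloneqq\log(\sqrt d\,MR/t)$.
Then, with $C$ an absolute constant,
\begin{align*}
\Bigl(1-\frac t{2\delta}\bigl(\Lambda+C\Lambda^{2/3}\bigr)\Bigr)_+^d
\;\leq\;\inf_{L\in\cL(R,M)}\bP(\lambda\geq t)\;\leq\;
\Bigl(1-\frac t{2\delta}\log\frac{2MR}{3t}\Bigr)_+^d.
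\end{align*}
}

\noindent
In particular, for fixed $d$ and $a>0$,
\begin{align*}
\inf_{L\in\cL(R,M)}\bP\Bigl(\lambda\geq\frac{a\,\delta}{\log(MR/\delta)}\Bigr)
\longrightarrow\Bigl(1-\frac a2\Bigr)_+^d
\qquad\text{as }MR/\delta\to\infty.
\end{align*}
So in the worst case a random $\vec\eps$ gives $\lambda$ of order $\delta/(d\log(MR/\delta))$.
The best $\vec\eps$ for the given loss gives at least $(2-o(1))\delta/\log(MR/\delta)$, with no factor of $d$.

The proof starts in \S\ref{s:isolation} from a sharp growth inequality that needs only continuity of $L$, and so also covers ReLU networks.
In \S\ref{s:global} we deduce the theorem.
There we also show that no distribution chosen independently of $L$ avoids the factor $d$, extend the bound to approximate minimizers, and prove a nonlinear Wegner estimate for the number of small eigenvalues.

In \S\ref{s:all} we treat all critical points at once.
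We bound a regularized Hessian determinant, which reproves the Morse property, and we show that Theorem \ref{thm:main} fails for local minimizers.

In \S\ref{s:networks} we consider networks with $\ell$ hidden layers.
Up to logarithms, random coefficients give $\lambda\gtrsim\eps/(d\ell)$ and well-chosen ones give $\lambda\gtrsim\eps/\ell$, for every data set in the unit ball.
With standard weight decay, the least eigenvalue can be exponentially small in the number of data points, already for one $\tanh$ neuron.

\section{Basics}
\label{s:basics}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $x_+\coloneqq\max(x,0)$, and $Q_R\coloneqq[-R,R]^d$.
The letter $C$ denotes an absolute constant that may change from line to line.

\begin{definition}
\label{def:class}
For $R,M>0$, let $\cL(R,M)$ be the set of $C^2$ functions $L\colon\bR^d\to\bR$ such that
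\begin{itemize}
\item[(a)] $\|\Hess L(\alpha)-\Hess L(\beta)\|\leq M|\alpha-\beta|$ for all $\alpha,\beta\in Q_{2R}$;
\item[(b)] for every $\vec\eps\in E$, the set of global minimizers of $\Le$ is nonempty and contained in $Q_R$.
\end{itemize}
\end{definition}

\noindent
If $L\geq0$, then minimizers exist and satisfy $\eps|\alpha|^2\leq L(0)$, so (b) holds once $R^2\geq L(0)/\eps$.

Let $N_t(\vec\eps)$ be the largest number of eigenvalues $\leq t$ that $\Hess\Le$ has at a global minimizer.
The pairs $(\vec\eps,\alpha)$ with $\alpha$ a global minimizer form a compact set, so $\lambda$ and $N_t$ are semicontinuous, hence measurable.

Let $\alpha\in Q_R$ and $H=\Hess\Le(\alpha)$.
For $|v|=1$ and $0<s\leq R$, Taylor's theorem and (a) give
\begin{align}
\label{eq:taylor}
\Le(\alpha+sv)+\Le(\alpha-sv)-2\Le(\alpha)\leq s^2\langle Hv,v\rangle+\tfrac13Ms^3.
\end{align}

\subsection{Relative entropy of the squared weights}

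The regularizer does not see the signs of the weights, so we compare weights through their squares.
For $a,b>0$ put $k(a,b)\coloneqq a\log(a/b)-a+b$.
This is convex in $a$, and $\log x\geq1-1/x$ at $x=\sqrt{a/b}$ gives $k(a,b)\geq(\sqrt a-\sqrt b)^2$.
For $r>0$ define
\begin{align*}
D_r(\beta,\alpha)\coloneqq\sum_{i=1}^dk(\beta_i^2+r^2,\alpha_i^2+r^2),
\qquad
\rho(\beta,\alpha)\coloneqq\Bigl(\sum_{i=1}^d(|\beta_i|-|\alpha_i|)^2\Bigr)^{1/2}.
\end{align*}
Both vanish exactly when $\beta_i^2=\alpha_i^2$ for all $i$.
Since $0\leq\sqrt{y^2+r^2}-|y|\leq r$, we have
\begin{align}
\label{eq:hellinger}
\rho(\beta,\alpha)\leq\sqrt{D_r(\beta,\alpha)}+r\sqrt d.
\end{align}
For $X>0$ put $\psi_X(y)\coloneqq k(y^2+r^2,X^2)$.
With $Y=\sqrt{y^2+r^2}$, we compute $\psi_X'(y)=4y\log(Y/X)$ and
\begin{align}
\label{eq:psi}
\psi_X''(y)=4\log\frac YX+4-\frac{4r^2}{Y^2},
\qquad
|\psi_X'''(y)|=\frac{4|y|}{Y^2}+\frac{8r^2|y|}{Y^4}\leq\frac6r.
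\end{align}

\section{Isolating the global minimum}
\label{s:isolation}

We first show that $\Le$ is likely to grow at a definite rate away from one point and its sign changes.

\begin{theorem}
\label{thm:isolation}
Let $L\colon Q_R\to\bR$ be continuous, let $c,r>0$, and put $w\coloneqq c\log(1+R^2/r^2)$.
With probability at least $(1-w/\delta)_+^d$, there is $\alpha\in Q_R$ such that
\begin{align}
\label{eq:growth}
\Le(\beta)\geq\Le(\alpha)+c\,D_r(\beta,\alpha)
\end{align}
for all $\beta\in Q_R$.
For all values of the parameters, $(1-w/\delta)_+^d$ is the infimum of this probability over $L$.
\end{theorem}

The extremal functions, here and in \S\ref{s:global}, come from the following example.

\begin{example}
\label{ex:extremal}
For $\tau\in\bR$, define
\begin{align*}
\varphi_\tau(y)\coloneqq-\tau y^2+c\,k(y^2+r^2,R^2+r^2).
\end{align*}
This function is real analytic and bounded below, and $|\varphi_\tau'''|\leq6c/r$ by \eqref{eq:psi}.
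Up to an additive constant,
\begin{align*}
\varphi_\tau(y)+\theta y^2=c\,\psi_X(y),
\qquad
X^2=(R^2+r^2)\exp\bigl(-(\theta-\tau)/c\bigr).
\end{align*}
If $\tau\leq\theta\leq\tau+w$, then $r^2\leq X^2\leq R^2+r^2$.
The minimizers are then the zeros $\pm\sqrt{X^2-r^2}\in[-R,R]$ of $\psi_X$, and the second derivative there is $4c(1-r^2/X^2)<4c$.
If $\theta>\tau+w$, the only minimizer is $0$.
\null\hfill$\triangle$
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:isolation}]
For compact $S\subset Q_R$, let $G_S$ be the set of $\vec\eps\in E$ for which some $\alpha\in S$ satisfies \eqref{eq:growth} for all $\beta\in S$.
This set is closed.
In Steps 1 and 2 we may assume $w<\delta$.

\step{1}{If $S$ is finite and nonempty, then $\vol G_S\geq(\delta-w)^d$.}
Define $g\colon Q_R\to[0,w]^d$ by $g_i(\alpha)\coloneqq c\log(1+\alpha_i^2/r^2)$.
The definition of $k$ gives the identity
\begin{align}
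\label{eq:threepoint}
cD_r(\beta,0)-cD_r(\alpha,0)=cD_r(\beta,\alpha)+\sum_ig_i(\alpha)(\beta_i^2-\alpha_i^2).
\end{align}
Order $S$.
For $\vec\theta\in[\eps+w,\eps+\delta]^d$, let $\alpha(\vec\theta)$ be the first minimizer of $L_{\vec\theta}-cD_r(\cdot,0)$ on $S$, and set
\begin{align*}
T(\vec\theta)\coloneqq\vec\theta-g\bigl(\alpha(\vec\theta)\bigr)\in E.
\end{align*}
By \eqref{eq:threepoint}, minimality of $\alpha=\alpha(\vec\theta)$ is the statement that \eqref{eq:growth} holds on $S$ with $\vec\eps=T(\vec\theta)$.
So $T$ takes values in $G_S$.

Suppose $T(\vec\theta)=T(\vec\theta')$, and let $\alpha,\alpha'$ be the corresponding points.
Adding \eqref{eq:growth} for the pairs $(\alpha,\alpha')$ and $(\alpha',\alpha)$ gives $D_r(\alpha',\alpha)=0$.
Hence $g(\alpha)=g(\alpha')$ and $\vec\theta=\vec\theta'$.
Thus $T$ is injective.
It is a translation on each of finitely many Borel sets, so it preserves volume.

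\step{2}{We have $\vol G_{Q_R}\geq(\delta-w)^d$.}
Take finite sets $S_1\subset S_2\subset\cdots$ with dense union.
By Step 1 and the finiteness of $\vol E$, the set of $\vec\eps$ lying in infinitely many $G_{S_n}$ has volume at least $(\delta-w)^d$.
For such an $\vec\eps$, take a limit point $\alpha$ of the corresponding points of $S_n$.
By continuity, $\alpha$ satisfies \eqref{eq:growth} for all $\beta\in\bigcup S_n$, and hence for all $\beta\in Q_R$.

\step{3}{The bound is optimal.}
Take $L(\alpha)=\sum_i\varphi_\eps(\alpha_i)$, built with a constant $c'<c$ in place of $c$, and put $w'=wc'/c$.
A point $\alpha$ satisfying \eqref{eq:growth} is a minimizer.
If some $\eps_i\leq\eps+w'$, then changing only the $i$-th coordinate of a minimizer increases $\Le$ by exactly $c'D_r$, so \eqref{eq:growth} fails.
The probability is therefore at most $(1-w'/\delta)_+^d$.
Now let $c'\to c$.
\end{proof}

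\section{The Hessian at a global minimizer}
\label{s:global}

\subsection{The least eigenvalue}

In this subsection we prove our main result.

\begin{theorem}
\label{thm:main}
Let $0<t\leq MR/3$ and $\Lambda\coloneqq\log(\sqrt d\,MR/t)$.
Then, with $C$ an absolute constant,
\begin{align*}
\Bigl(1-\frac t{2\delta}\bigl(\Lambda+C\Lambda^{2/3}\bigr)\Bigr)_+^d
\;\leq\;\inf_{L\in\cL(R,M)}\bP(\lambda\geq t)\;\leq\;
\Bigl(1-\frac t{2\delta}\log\frac{2MR}{3t}\Bigr)_+^d.
\end{align*}
\end{theorem}

Differentiating \eqref{eq:growth} twice at $\alpha$ bounds the Hessian below by $4c\operatorname{diag}\bigl(\alpha_i^2/(\alpha_i^2+r^2)\bigr)$.
This says nothing about weights near zero, so we use second differences instead.
The next lemma shows that they recover the constant $4$ outside one window of step sizes.

\begin{lemma}
\label{lem:window}
Let $x,z\in\bR$, $X=\sqrt{x^2+r^2}$ and $m\geq2$.
If $|z|/X\notin(1/m,5)$, then
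\begin{align*}
\psi_X(x+z)+\psi_X(x-z)\geq4(1-2/m)z^2-4r^2.
\end{align*}
\end{lemma}

\begin{proof}
If $|z|\geq5X$, convexity of $k$ bounds the left side below by
\begin{align*}
2k(X^2+z^2,X^2)\geq2z^2(\log26-1)\geq4z^2.
\end{align*}
The case $z=0$ is trivial.
Suppose $0<|z|\leq X/m$.
For $|y-x|\leq|z|$ we have $Y\geq(1-1/m)X\geq|z|$.
Since $\log(1-1/m)\geq-2/m$, \eqref{eq:psi} gives $\psi_X''(y)\geq4(1-2/m)-4r^2/z^2$.
The claim follows because $\psi_X(x)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $L\in\cL(R,M)$, and note that $\Lambda>1$.
Put
\begin{align*}
m\coloneqq4+\lceil\sqrt\Lambda\,\rceil,\qquad
s_j\coloneqq\frac tM(5m)^{-j}\quad(1\leq j\leq m),\qquad
r\coloneqq\frac{s_m}{\sqrt{md}},\qquad
c\coloneqq\frac t4\cdot\frac{m+1}{m-4}.
\end{align*}

\step{1}{If some $\alpha\in Q_{2R}$ satisfies \eqref{eq:growth} on $Q_{2R}$, then $\lambda(\vec\eps)\geq t$.}
By (b), $\alpha$ is a global minimizer, and any other global minimizer $\alpha'$ has $D_r(\alpha',\alpha)=0$.
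Then $\alpha'$ has the same squared coordinates as $\alpha$, and also satisfies \eqref{eq:growth}.
So it suffices to bound $H=\Hess\Le(\alpha)$.

Fix a unit vector $v$ and put $X_i=\sqrt{\alpha_i^2+r^2}$.
We have $s_j\leq R$ and $Ms_j/3\leq t/m$.
By \eqref{eq:taylor} and \eqref{eq:growth}, for every $j$,
\begin{align}
\label{eq:probe}
\langle Hv,v\rangle+\frac tm\geq c\sum_{i=1}^d\frac{\psi_{X_i}(\alpha_i+s_jv_i)+\psi_{X_i}(\alpha_i-s_jv_i)}{s_j^2}.
\end{align}
Consecutive step sizes differ by the factor $5m$.
So for each $i$, at most one $j$ has $s_j|v_i|/X_i\in(1/m,5)$.
For that $j$ the $i$-th summand is nonnegative.
For all other $j$ it is at least $4(1-2/m)v_i^2-4/(md)$, by Lemma \ref{lem:window}.
Averaging \eqref{eq:probe} over $j$ yields
\begin{align*}
\langle Hv,v\rangle+\frac tm
\geq4c\Bigl[\Bigl(1-\frac1m\Bigr)\Bigl(1-\frac2m\Bigr)-\frac1m\Bigr]
\geq4c\Bigl(1-\frac4m\Bigr)=t+\frac tm.
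\end{align*}

\step{2}{We prove the lower bound.}
By Step 1 and Theorem \ref{thm:isolation} on $Q_{2R}$, we have $\bP(\lambda\geq t)\geq(1-w/\delta)_+^d$ with $w=c\log(1+4R^2/r^2)$.
Since $R/r=\sqrt m\,(5m)^me^\Lambda\geq1$,
\begin{align*}
w\leq c\log\frac{5R^2}{r^2}
=\frac t2\cdot\frac{m+1}{m-4}\Bigl(\Lambda+\bigl(m+\tfrac12\bigr)\log(5m)\Bigr)
\leq\frac t2\bigl(\Lambda+C\Lambda^{2/3}\bigr).
\end{align*}

\step{3}{We prove the upper bound.}
Now use Example \ref{ex:extremal} with $c=t/4$ and $r=3t/(2M)$, so that $6c/r=M$.
The function $L(\alpha)=\sum_i\varphi_\eps(\alpha_i)$ has diagonal Hessian and lies in $\cL(R,M)$.
We have $\lambda<t$ whenever some $\eps_i\leq\eps+w$, where
\begin{align*}
w=\frac t4\log\Bigl(1+\frac{R^2}{r^2}\Bigr)\geq\frac t2\log\frac{2MR}{3t}.
\end{align*}
The $\eps_i$ are independent, so the bound follows.
\end{proof}

\subsection{Other distributions of the coefficients}

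Correlated or nonuniform coefficients cannot remove the factor $d$.
The following bound has the same form as that of Theorem \ref{thm:main}, with $(1+x)^{-d}$ in place of $(1-x)^d$.

\begin{proposition}
Suppose $0<t\leq\delta\leq MR/32$.
For every probability measure $\nu$ on $E$ there is $L\in\cL(R,M)$ with
\begin{align*}
\nu(\lambda\geq t)\leq\Bigl(1+\frac t{2\delta}\log\frac{MR}{6t}\Bigr)^{-d}.
\end{align*}
\end{proposition}

\begin{proof}
Use Example \ref{ex:extremal} with $R/2$ in place of $R$, $c=t/4$ and $r=3t/M$.
Then $w\geq\frac t2\log\frac{MR}{6t}$.
For $\tau_1,\ldots,\tau_d\in[\eps-w,\eps+\delta]$, set
\begin{align*}
L(\alpha)\coloneqq\sum_i\Bigl(\varphi_{\tau_i}(\alpha_i)+\tfrac M{12}\bigl(|\alpha_i|-\tfrac R2\bigr)_+^3\Bigr).
\end{align*}
Both parts of each summand have $(M/2)$-Lipschitz second derivative, so (a) holds.
For $\alpha_i\geq R$ we have $\partial_i\Le>-2\delta\alpha_i+M\alpha_i^2/16\geq0$, so (b) holds by evenness.

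If some $\eps_i\in[\tau_i,\tau_i+w]$, the cubic term changes neither the minimizers in that coordinate nor the second derivative there, so $\lambda<t$.
Choose the $\tau_i$ independently and uniformly.
For each fixed $\vec\eps\in E$, the probability that this happens for no $i$ is $(1+w/\delta)^{-d}$.
By Fubini's theorem, some choice of the $\tau_i$ has the required property.
\end{proof}

\subsection{Approximate minimizers}

At the expense of a constant factor, the bound holds on a whole sublevel set.

\begin{proposition}
Let $L\in\cL(R,M)$, and let $t,\Lambda$ be as in Theorem \ref{thm:main}.
With probability at least $(1-Ct\Lambda/\delta)_+^d$, all eigenvalues of $\Hess\Le(\beta)$ are at least $t$ at every $\beta\in Q_R$ with $\Le(\beta)\leq\min\Le+t^3/M^2$.
\end{proposition}

\begin{proof}
Put $s=t/M$.
Apply Theorem \ref{thm:isolation} on $Q_{2R}$ with $c=100t$ and $r=s/(8\sqrt d)$, so that $w=100t\log(1+256e^{2\Lambda})\leq Ct\Lambda$.
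Suppose $\alpha$ satisfies \eqref{eq:growth}, and write $F=\Le-\min\Le$.

Assume that $F(\beta)\leq ts^2$ and $\langle\Hess\Le(\beta)v,v\rangle<t$ for some unit $v$, and put $\beta_\pm=\beta\pm sv$.
By \eqref{eq:taylor}, $F(\beta_+)+F(\beta_-)\leq4ts^2$.
In each coordinate, one of the two steps increases $|\beta_i|$ by $s|v_i|$, so $\rho(\beta_+,\beta)^2+\rho(\beta_-,\beta)^2\geq s^2$.
The triangle inequality, \eqref{eq:hellinger} and \eqref{eq:growth} now give
\begin{align*}
s\leq\rho(\beta_+,\alpha)+\rho(\beta_-,\alpha)+2\rho(\beta,\alpha)
\leq\frac{(\sqrt8+2)\,s\sqrt t}{\sqrt c}+4r\sqrt d<s,
\end{align*}
a contradiction.
\end{proof}

\subsection{The number of small eigenvalues}
\label{ss:count}

The next result is the analogue of Wegner's estimate.
It shows that the bulk of the spectrum is bounded away from zero at a scale with no factor of $d$.

\begin{theorem}
\label{thm:wegner}
For $L\in\cL(R,M)$ and $0<t\leq\min(\delta,MR)$,
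\begin{align*}
\bE N_t\leq\frac{dt}\delta\Bigl(\frac12\log\frac{MR}t+\log\frac\delta t+2\Bigr).
\end{align*}
\end{theorem}

\noindent
The function in Step 3 of the proof of Theorem \ref{thm:main} has $\bE N_t\geq d\min\bigl(1,\frac t{2\delta}\log\frac{2MR}{3t}\bigr)$.
So the coefficient $\frac12$ is optimal.

\begin{proof}
Let $\omega_i(\vec\eps)$ be the maximum of $v_i^2$ over all global minimizers $\alpha$ and unit vectors $v$ with $\langle\Hess\Le(\alpha)v,v\rangle\leq t$, or $0$ if there is no such pair.
This function is upper semicontinuous.
Let $P$ be the spectral projection onto the eigenvalues $\leq t$ at a minimizer.
If $P_{ii}\neq0$, the normalized $i$-th column of $P$ is an admissible $v$ with $v_i^2=P_{ii}$.
Taking the trace of $P$ gives $N_t\leq\sum_i\omega_i$.

Fix $i$ and all coefficients except $\theta\coloneqq\eps_i$.
Write $F_\theta=\Le$ and $\phi(\theta)=\min F_\theta$.
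Then $\phi$ is concave and Lipschitz on $[\eps,\eps+\delta]$, and its right derivative $u$ is nonincreasing with values in $[0,R^2]$.
Put $s=t/M$ and $r=s\sqrt{t/\delta}$, so that $r\leq s\leq R$.
Choose $\tau\in[\eps,\eps+\delta]$ such that $u>r^2$ to the left of $\tau$ and $u\leq r^2$ to its right.
Below, $(\alpha,v)$ is any admissible pair for $\theta$.

\step{1}{We bound the integral of $\omega_i$ over $\theta<\tau$.}
Consider an interior point $\theta$ at which $u$ is differentiable; almost every point is of this kind.
From $\phi(\theta+h)\leq\phi(\theta)+h\alpha_i^2$ we get $\alpha_i^2=u(\theta)$.
With $z=-2h\alpha_iv_i/t$,
\begin{align*}
\phi(\theta+h)\leq F_{\theta+h}(\alpha+zv)
&\leq\phi(\theta)+\tfrac12tz^2+h(\alpha_i+zv_i)^2+o(h^2)\\
&=\phi(\theta)+hu(\theta)-2h^2u(\theta)v_i^2/t+o(h^2).
\end{align*}
Comparing second-order terms gives $\omega_i\leq-\frac t4(\log u)'$.
Since $\log u$ is monotone,
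\begin{align*}
\int_\eps^\tau\omega_i\,d\theta\leq\frac t4\log\frac{R^2}{r^2}=\frac t2\log\frac{MR}t+\frac t4\log\frac\delta t.
\end{align*}

\step{2}{We bound the integral over $\theta>\tau$.}
Put $h=\theta-\tau$.
Since $\phi(\theta)\leq\phi(\tau)+hr^2$, every $\beta$ satisfies
\begin{align*}
F_\theta(\beta)=F_\tau(\beta)+h\beta_i^2\geq\phi(\theta)+h(\beta_i^2-r^2).
\end{align*}
Average this over $\beta=\alpha\pm sv$ and use \eqref{eq:taylor} to get $\frac23ts^2\geq h(s^2v_i^2-r^2)$.
Hence $\omega_i\leq\min(1,\frac{2t}{3h})+\frac t\delta$, and
\begin{align*}
\int_\tau^{\eps+\delta}\omega_i\,d\theta
\leq\frac{2t}3\Bigl(1+\log\frac{3\delta}{2t}\Bigr)+t
\leq2t+\frac{2t}3\log\frac\delta t.
\end{align*}
To finish, add the two bounds, divide by $\delta$, average over the other coefficients, and sum over $i$.
\end{proof}

\section{The Hessian at all critical points}
\label{s:all}

The preceding arguments compare a minimizer with distant points, so they do not apply to other critical points.
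There we can still control the product of the eigenvalues, however many critical points there are.

\begin{theorem}
\label{thm:det}
Let $L$ be a $C^2$ function satisfying Definition \ref{def:class}(a).
Let $0<t\leq\min(\delta,MR)$ and $\Gamma\coloneqq\log(13\sqrt d\,MR\delta/t^2)$.
For every $\Delta>0$, the probability that $\Le$ has a critical point in $Q_R$ whose Hessian eigenvalues $\mu_1,\ldots,\mu_d$ satisfy
\begin{align*}
\prod_{j=1}^d(\mu_j^2+t^2)^{1/2}\leq\Delta
\end{align*}
is at most $2\Delta(\Gamma/\delta)^d$.
\end{theorem}

\noindent
Thus, with probability at least $1-2^{1-d}$, the geometric mean of the numbers $(\mu_j^2+t^2)^{1/2}$ exceeds $\delta/(2\Gamma)$ at every critical point in $Q_R$.

\begin{proof}
Let $\gamma$ be the centered Gaussian density on $\bR$ with standard deviation $\eta\coloneqq t^2/(2M\sqrt{2d})$, and define
\begin{align*}
I(\vec\eps)\coloneqq\int_{Q_{2R}}\prod_{i=1}^d\gamma\bigl(\partial_iL(\beta)+2\eps_i\beta_i\bigr)\,d\beta.
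\end{align*}
The theorem follows from the next two steps and Markov's inequality.

\step{1}{We have $\bE I\leq(\Gamma/\delta)^d$.}
For fixed $\beta$, the factors are independent.
The $i$-th has expectation at most $1/(\sqrt{2\pi}\eta)$, and also at most $1/(2\delta|\beta_i|)$ because $\int\gamma=1$.
Put $y_0=\sqrt{2\pi}\eta/(2\delta)\leq2R$.
Then
\begin{align*}
(\bE I)^{1/d}\leq\int_{-2R}^{2R}\frac{dy}{2\delta\max(y_0,|y|)}
=\frac1\delta\log\frac{2eR}{y_0}
=\frac1\delta\log\frac{8e\sqrt d\,MR\delta}{\sqrt\pi\,t^2}\leq\frac\Gamma\delta.
\end{align*}

\step{2}{If $\alpha\in Q_R$ is a critical point with Hessian $H$, and $A\coloneqq(H^2+t^2\mathrm{Id})^{1/2}$, then $I\geq1/(2\det A)$.}
Suppose $|Av|\leq t^2/(2M)=\eta\sqrt{2d}$.
Then $|Hv|\leq t^2/(2M)$ and $|v|\leq t/(2M)\leq R$, so
\begin{align*}
|\nabla\Le(\alpha+v)|^2
\leq\bigl(|Hv|+\tfrac12M|v|^2\bigr)^2
\leq|Hv|^2+\bigl(\tfrac12+\tfrac1{16}\bigr)t^2|v|^2\leq|Av|^2.
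\end{align*}
Restrict the integral to these points $\alpha+v$, and substitute $Av=\eta\xi$.
We find that $I\det A$ is at least the standard Gaussian measure of $\{|\xi|^2\leq2d\}$, which is at least $\frac12$.
\end{proof}

\begin{corollary}
\label{cor:least}
Suppose in addition that $t\leq K$ and $\|\Hess\Le\|\leq K$ on $Q_R$ for all $\vec\eps\in E$.
Then the probability that some critical point in $Q_R$ has a Hessian eigenvalue in $[-t,t]$ is at most
\begin{align*}
2\,\frac t\delta\Bigl(\frac K\delta\Bigr)^{d-1}\bigl(\sqrt2\,\Gamma\bigr)^d.
\end{align*}
\end{corollary}

\begin{proof}
Take $\Delta=\sqrt2\,t\,(\sqrt2K)^{d-1}$ in Theorem \ref{thm:det}.
\end{proof}

Letting $t\to0$ and then $R\to\infty$, we recover without Sard's theorem that for smooth $L$, the function $\Le$ is Morse for almost every $\vec\eps\in E$.
The exponential dependence on $d$ in Corollary \ref{cor:least} is unavoidable, even for local minimizers.

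\begin{example}
Take $\eps=\delta=1$ and integers $d,N\geq2$.
Choose a smooth $\chi\colon\bR\to[0,N-1]$ that equals $j$ on $[j-\frac14,j+\frac14]$ for $j=0,\ldots,N-1$, with its first three derivatives bounded by an absolute constant.
Define
\begin{align*}
\Theta(\alpha)\coloneqq\sum_{i<d}N^{-i}\chi(\alpha_i),
\qquad
L(\alpha)\coloneqq2N\sum_{i<d}\sin^2(\pi\alpha_i)+2-\bigl(1+\Theta(\alpha)\bigr)\sin^2\alpha_d.
\end{align*}
Then $L\geq0$ and $L\in\cL(N,CN)$, and we may take $K=CN$.

For $\eps_i\in[1,2]$, the function $2N\sin^2(\pi y)+\eps_iy^2$ has positive second derivative on each of the intervals $[j-\frac14,j+\frac14]$.
Its derivative changes sign there, because $|2\eps_iy|\leq4N<2\pi N$.
Choose one of the resulting local minimizers for each $i<d$, and set $\alpha_d=0$.
This gives a critical point of $\Le$ in $Q_N$ with diagonal Hessian.
The first $d-1$ entries are positive and the last is $2(\eps_d-1-\Theta)$.

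Over these choices, $\Theta$ runs through all multiples of $N^{1-d}$ in $[0,1)$.
So for \emph{every} $\vec\eps\in E$ with $\eps_d>1$, the function $\Le$ has a nondegenerate local minimizer with an eigenvalue at most $2N^{1-d}$.
Taking $N=2$ shows that Theorem \ref{thm:main} does not extend to local minimizers.
Letting $N\to\infty$ with $d$ fixed shows that the exponent $d-1$ in Corollary \ref{cor:least} cannot be lowered.
\null\hfill$\triangle$
\end{example}

\section{Neural networks}
\label{s:networks}

Consider a fully connected feedforward network $f_\alpha$ with $\ell\geq1$ hidden layers, an affine output layer, and $d$ weights and biases.
Assume that the activation function $\sigma$ is smooth and that $\sigma',\sigma'',\sigma'''$ are bounded.
This includes $\tanh$, the sigmoid, softplus, GELU and SiLU.
We use the mean squared loss
\begin{align*}
L(\alpha)\coloneqq\frac1n\sum_{j=1}^n|f_\alpha(x_j)-y_j|^2,
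\qquad|x_j|,|y_j|\leq1.
\end{align*}

\subsection{The generalized L2 regularizer}

\begin{corollary}
\label{cor:network}
There is $\kappa>0$, depending only on $\sigma$, with the following property.
Let $\delta=\eps\leq1$ and $0<p<1$.
For every such network and data set,
\begin{align*}
\bP\Bigl(\lambda\geq\frac{\kappa\,p\,\eps}{d\,\ell\log(d/(p\eps))}\Bigr)\geq1-p
\qquad\text{and}\qquad
\bP\Bigl(\lambda\geq\frac{\kappa\,\eps}{\ell\log(d/\eps)}\Bigr)>0.
\end{align*}
\end{corollary}

\begin{proof}
We write $C_\sigma$ for constants depending only on $\sigma$.
Since $L(0)\leq1$, we may take $R=\eps^{-1/2}$.
On $Q_{2R}$, every weight matrix and bias vector has norm at most $B\coloneqq2R\sqrt d$.

Move along a unit-speed line in $Q_{2R}$.
Say that a vector-valued function has size $P\geq1$ if its $q$-th derivative has norm at most $P^{\max(q,1)}$ for $0\leq q\leq3$.
The input has size $1$.
By the Leibniz rule, an affine layer turns size $P$ into size $5BP$.
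By the chain rule, $\sigma$ turns size $P\geq\sqrt d$ into size $C_\sigma P$.
So each residual $f_\alpha(x_j)-y_j$ has size $P=(C_\sigma B)^{\ell+1}$, and the third derivative of $L$ along the line is at most $8P^4$ in absolute value.
By polarization, and since $d\geq4$, we may take $M=(d/\eps)^{C_\sigma\ell}\geq3$.

Put $Z=\ell\log(d/(p\eps))>1$ and $t=\kappa p\eps/(dZ)$, with $\kappa<1$.
Then $\Lambda\leq C_\sigma Z+\log(1/\kappa)$, and Theorem \ref{thm:main} gives
\begin{align*}
\bP(\lambda<t)\leq Cdt\Lambda/\eps\leq Cp\kappa\bigl(C_\sigma+\log(1/\kappa)\bigr).
\end{align*}
This is at most $p$ for small $\kappa$.
With $Z=\ell\log(d/\eps)$ and $t=\kappa\eps/Z$, the same computation gives $Ct\Lambda/\eps<1$, which proves the second claim.
\end{proof}

\subsection{The standard L2 regularizer}

It is conjectured in \cite{BCL} that standard weight decay also makes the losses of nonlinear networks Morse.
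Even where this holds, no bound like Corollary \ref{cor:network} can accompany it, because an approximate rotational symmetry is enough to force a very small eigenvalue.

\begin{proposition}
Take the $\tanh$ network with layers of widths $2,1,2$, and the data $x_j=y_j=(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$, with $n\geq3$.
For every $\eps\in[\frac1{100},\frac1{50}]$, the Hessian of $L+\eps|\alpha|^2$ at every global minimizer has an eigenvalue at most $Cn^2e^{-n/10}$.
\end{proposition}

\noindent
If the seven coefficients are instead drawn independently from the same interval, Corollary \ref{cor:network} gives, with probability $0.99$, a lower bound that does not depend on $n$.

\begin{proof}
Write $f_\alpha(x)=\mathbf a\tanh(\mathbf w\cdot x+b)+\mathbf c$ with $\mathbf a,\mathbf w,\mathbf c\in\bR^2$, and let $\alpha$ be a global minimizer.
Then $|\alpha|\leq10$.

Compare $\alpha$ with the point given by $\mathbf w=(1,0)$, $\mathbf a=(\frac34,0)$ and zero biases.
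On $[-1,1]$ we have $z\tanh z\geq\frac34z^2$ and $\tanh^2z\leq z^2$, and the first coordinates of the $x_j$ have mean square $\frac12$.
So the regularized loss at that point is at most $1-\frac9{16}+\frac9{32}+\frac1{32}=\frac34$.
Hence $L(\alpha)\leq\frac34$, which forces $|\mathbf a|+|\mathbf c|\geq1-\frac{\sqrt3}2>\frac18$.

Let $\alpha(\theta)$ be obtained from $\alpha$ by rotating $\mathbf a,\mathbf w,\mathbf c$ through the angle $\theta$.
Then $\xi\coloneqq\alpha'(0)$ satisfies $|\xi|^2\geq\frac1{128}$.
Since $\alpha$ is critical and $|\alpha(\theta)|$ is constant, the Hessian $H$ of the regularized loss satisfies
\begin{align*}
\langle H\xi,\xi\rangle=\frac{d^2}{d\theta^2}\Big|_{\theta=0}L(\alpha(\theta)).
\end{align*}
Put $x(\theta)=(\cos\theta,\sin\theta)$ and $g(\theta)=|f_\alpha(x(\theta))-x(\theta)|^2$.
Since $10\sinh\frac1{10}<\frac\pi2$, the function $g$ extends holomorphically to $|\operatorname{Im}\theta|\leq\frac1{10}$, where it is bounded by an absolute constant.
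Its Fourier coefficients therefore satisfy $|\hat g(q)|\leq Ce^{-|q|/10}$.
Finally,
\begin{align*}
L(\alpha(\theta))=\frac1n\sum_{j=1}^ng\Bigl(\frac{2\pi j}n-\theta\Bigr)=\sum_{q\in n\mathbb Z}\hat g(q)e^{-iq\theta}.
\end{align*}
Differentiating twice removes the term $q=0$ and gives $\langle H\xi,\xi\rangle\leq Cn^2e^{-n/10}$.
\end{proof}

\section{Conclusion}

The generalized L2 regularizer makes every critical point nondegenerate, but to very different extents.
At a global minimizer the least eigenvalue is typically at least of order $\delta/d$, up to one logarithm whose leading constant we have determined.
At a local minimizer it can be exponentially small in $d$ for almost every choice of coefficients.

Two questions remain.
Our extremal functions are not constructed as losses of networks, and we do not know whether the factor $\ell$ in Corollary \ref{cor:network} is needed.
We also do not know whether $N_t$ is always stochastically dominated by a binomial variable with $d$ trials and success probability about $t\Lambda/(2\delta)$.
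Theorems \ref{thm:main} and \ref{thm:wegner} give, to leading order as $MR/\delta\to\infty$, the bounds that this would imply for $\bP(N_t=0)$ and $\bE N_t$.

\end{document}
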